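\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Short proofs of the theorems of Wang, Xu and Zhang on attainable subspaces and the bang-bang property for heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an internally controlled heat equation with a bounded potential depending on space and time. Assume that, on every time interval, the observations of adjoint solutions with $L^2$ terminal data have as their $L^q$-closure the space of all $q$-integrable observations of adjoint solutions. Under this hypothesis, Wang, Xu and Zhang determined the bounds on the conjugate $L^p$-norm of the control, $1<p\le\infty$, for which time optimal null controls exist and are bang-bang. We give a short proof under the same hypothesis. Both implications come from one separation argument and the equality case of H\"older's inequality. No observability or controllability theorem is quoted. Apart from well-posedness, the only fact needed about the equation is a qualitative unique continuation property, which is proved in full. We also reprove their description of the attainable subspaces, which does not need the hypothesis.

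\medskip
\noindent\textbf{AMS Subject Classifications.} 49K20, 93C20

\medskip
\noindent\textbf{Keywords.} Bang-bang property, time optimal control, attainable subspace, time-varying potential, closed graph theorem
\end{abstract}

\section{Introduction}

Fix a bounded connected open set $\Omega\subset\mathbb R^d$, $d\ge1$, of class $C^2$, a non-empty open set $\omega\subset\Omega$ with indicator $\chi_\omega$, and a potential $a\in L^\infty(\Omega\times\mathbb R^+)$. All functions are real-valued. The exponents $p\in(1,\infty]$ and $q\in[1,\infty)$ always satisfy $1/p+1/q=1$. For $y_0\in L^2(\Omega)$ and an $L^2(\Omega)$-valued control $u$ of class $L^p$, let $y(\cdot;y_0,u)$ solve
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+ay=\chi_\omega u&\text{in }\Omega\times\mathbb R^+,\\
y=0&\text{on }\partial\Omega\times\mathbb R^+,\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
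Controls given on a finite interval, and functions given on $\omega$, are extended by zero. The adjoint equation is
\begin{equation}\label{adjoint}
\varphi_t+\Delta\varphi-a\varphi=0\ \text{ in }\Omega\times(0,T),\qquad
\varphi=0\ \text{ on }\partial\Omega\times(0,T).
\end{equation}
Its solution with $\varphi(T)=z\in L^2(\Omega)$ is written $\varphi(\cdot;T,z)$. The map $z\mapsto\varphi(\cdot;T,z)$ is linear and bounded into $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$.

We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ in $L^2(\Omega)$, write $\|\cdot\|_{r,T}$ for the norm of $L^r(0,T;L^2(\Omega))$, and put $(u,\xi)_T=\int_0^T\langle u(t),\xi(t)\rangle\,\mathrm dt$. This pairing makes $L^p(0,T;L^2(\Omega))$ the dual of $L^q(0,T;L^2(\Omega))$. Integration by parts gives
\begin{equation}\label{duality}
\langle y(T;y_0,u),z\rangle=\langle y_0,\varphi(0;T,z)\rangle+\big(u,\chi_\omega\varphi(\cdot;T,z)\big)_T .
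\end{equation}

Let $\mathcal S_T$ be the space of all $\psi\in C([0,T);L^2(\Omega))$ that solve (\ref{adjoint}), that is, $\psi=\varphi(\cdot;S,\psi(S))$ on $[0,S]$ for every $S\in(0,T)$. Such a solution may have no limit at $T$. Following Wang, Xu and Zhang \cite{WXZ}, we consider three subspaces of $L^q(0,T;L^2(\Omega))$:
\begin{gather*}
X_{T,q}=\{\chi_\omega\varphi(\cdot;T,z)\mid z\in L^2(\Omega)\},\qquad Y_{T,q}=\overline{X_{T,q}},\\
Z_{T,q}=\{\chi_\omega\psi\mid \psi\in\mathcal S_T,\ \|\chi_\omega\psi\|_{q,T}<\infty\}.
\end{gather*}
The attainable subspace is $A_{T,p}=\{y(T;0,u)\mid u\in L^p(0,T;L^2(\Omega))\}$, normed by
\begin{equation}\label{Anorm}
\|y_T\|_{A_{T,p}}=\inf\{\|u\|_{p,T}\mid y(T;0,u)=y_T\}.
\end{equation}

For $M>0$, let $\mathcal U^{M,p}$ be the closed ball of radius $M$ about the origin in $L^p(\mathbb R^+;L^2(\Omega))$. For $y_0\ne0$, the time optimal control problem $(TP)^{M,p}_{y_0}$ is
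\[
T_p(M,y_0)=\inf\{t>0\mid y(t;y_0,u)=0\text{ for some }u\in\mathcal U^{M,p}\}.
\]
A control in $\mathcal U^{M,p}$ is \emph{admissible} if its state vanishes at some time, and \emph{optimal} if its state vanishes at the time $T_p(M,y_0)$.

\begin{Definition}\label{def}
A control $u$ is \emph{bang-bang on $(0,T)$}, for the bound $M$, in the following cases:
\begin{itemize}
\item $p<\infty$, $\|\chi_\omega u\|_{p,T}=M$, and $\chi_\omega u(t)\ne0$ for a.e.\ $t\in(0,T)$;
\item $p=\infty$ and $\|\chi_\omega u(t)\|=M$ for a.e.\ $t\in(0,T)$.
\end{itemize}
The \emph{bang-bang property} of $(TP)^{M,p}_{y_0}$ means that optimal controls exist and that all of them are bang-bang on $(0,T_p(M,y_0))$.
\end{Definition}

The minimal cost of reaching zero at time $T$ is
\[
N_p(T,y_0)=\inf\{\|u\|_{p,T}\mid y(T;y_0,u)=0\},
\]
with $\inf\emptyset=\infty$. (It is known to be finite, but we shall not need this.) A state that has reached zero stays there once the control is switched off. So $N_p(\cdot,y_0)$ is non-increasing, and
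\begin{equation}\label{Nhat}
\widehat N_p(y_0):=\lim_{T\to\infty}N_p(T,y_0)=\inf_{T>0}N_p(T,y_0).
\end{equation}
The hypothesis introduced in \cite{WXZ} is
\begin{equation}\label{YZ}
Y_{T,q}=Z_{T,q}\quad\text{for every }T>0.
\end{equation}
Finally, for $\xi\in L^q(0,T;L^2(\Omega))$ put
\begin{equation}\label{uxi}
u_\xi(t)=\|\xi\|_{q,T}^{2-q}\,\|\xi(t)\|^{q-2}\,\xi(t)\ \text{ if }\xi(t)\ne0,\qquad u_\xi(t)=0\ \text{ otherwise}.
\end{equation}

We prove the following two results. They are Theorems 1.1 and 1.2 of \cite{WXZ}, with a formula for the optimal control added to the second.

\begin{Theorem}\label{iso}
Let $T>0$.

$(i)$ For $1<p\le\infty$, there is a linear isometry $G_p$ of $A_{T,p}$ onto $Y_{T,q}^*$.

$(ii)$ For $1<q<\infty$, the map $H_q(\xi)=y(T;0,u_\xi)$ is a norm-preserving bijection of $Y_{T,q}$ onto $A_{T,p}$.
\end{Theorem}

\begin{Theorem}\label{main}
Let $1<p\le\infty$, $M>0$ and $y_0\in L^2(\Omega)\setminus\{0\}$, and assume (\ref{YZ}). The bang-bang property of $(TP)^{M,p}_{y_0}$ is equivalent to the inequality $M>\widehat N_p(y_0)$. When this inequality holds and $T=T_p(M,y_0)$, there is a $\psi\in\mathcal S_T$, with $\|\chi_\omega\psi\|_{q,T}=1$ and $\chi_\omega\psi(t)\neq0$ for all $t\in[0,T)$, such that every optimal control $u$ satisfies
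\begin{equation}\label{formula}
u(t)=-M\,\|\chi_\omega\psi(t)\|^{q-2}\,\chi_\omega\psi(t)\quad\text{for a.e. }t\in(0,T).
\end{equation}
\end{Theorem}

\begin{Remark}
Condition (\ref{YZ}) holds when $a(x,t)=a_1(x)+a_2(t)$ with $a_1,a_2$ bounded \cite[Proposition 4.2]{WXZ}. We do not decide whether it holds for all bounded potentials, or whether it can be dropped from Theorem \ref{main}.
\end{Remark}

For time-invariant equations, the bang-bang property follows from null controllability on measurable sets of times, combined with a shift in time \cite{MS,W}. The controllability statement remains true for bounded time-varying potentials (see \cite{PW,PWZ} and the recent extension \cite{MWCZ}), but the shift is no longer available. When the target is a ball, a maximum principle follows directly from the separation theorem \cite[Appendix]{TWW}; that argument uses the interior of the target. Maximum principles for point targets and time-invariant systems are studied in \cite{F,WZ}, and the monograph \cite{WWXZ} gives a general account of the subject.

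The closest earlier argument that we know, and the one with which we compare ours, is the original one in \cite{WXZ}. It finds a time $T$ with $N_p(T,y_0)=M$ and transfers the bang-bang property from the norm optimal problem. For this purpose it solves dual variational problems, with a separate existence and strict convexity theory for $q=1$. It then shows that $N_p(\cdot,y_0)$ is strictly decreasing, is continuous from each side, and blows up at $0$. It quotes an $L^1$ observability estimate \cite{FZ}, a unique continuation estimate \cite{PWZ}, backward uniqueness, and the bang-bang theorem for $L^\infty$ norm optimal controls \cite{PW}.

Our proof rests on three observations.
\begin{enumerate}
\item Condition (\ref{YZ}) makes $Z_{T,q}$ complete. The closed graph theorem then turns qualitative unique continuation into the one estimate that is needed (Lemma \ref{estimate}).
\item Dual minimizers are unnecessary. Arbitrary separating vectors at times before $T$ yield a limit that forces equality in H\"older's inequality, for all $p$ at once (Lemma \ref{multiplier} and Proposition \ref{key}).
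\item This uses only the inequalities $N_p(S,y_0)\ge M$ for $S<T$. They hold when $T$ is the optimal time, and they hold for every $T$ when $M\le\widehat N_p(y_0)$. So one proposition gives both implications.
\end{enumerate}
The norm optimal controls, the variational problems and the study of the function $N_p(\cdot,y_0)$ all drop out, and Theorem \ref{main} becomes independent of Theorem \ref{iso}. Of the four quoted results only unique continuation remains, in a qualitative form that we prove.

Two ideas are borrowed. Separating just before the optimal time and passing to the limit is classical in finite dimensions; see \cite{BGG}. Extracting a diagonal limit of adjoint solutions on growing intervals, and using (\ref{YZ}) to place it in $Y_{T,q}$, comes from the proof of left continuity in \cite[Lemma 4.2]{WXZ}. The sources of the unique continuation argument are given in the Appendix.

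Section 2 contains the proof of Theorem \ref{iso}. Section 3 treats the adjoint solutions, and Section 4 deduces Theorem \ref{main}. Unique continuation is proved in Section 5.

\section{Attainable subspaces}

We first recall the equality case of H\"older's inequality. By direct computation, $\|u_\xi\|_{p,T}=\|\xi\|_{q,T}$ and $(u_\xi,\xi)_T=\|\xi\|_{q,T}^2$. Conversely, let $\xi\ne0$, and if $q=1$ assume that $\xi(t)\ne0$ a.e. Then
\begin{equation}\label{holder}
\|u\|_{p,T}\le\|\xi\|_{q,T}\ \text{ and }\ (u,\xi)_T=\|\xi\|_{q,T}^2\quad\Longrightarrow\quad u=u_\xi .
\end{equation}
Indeed, both inequalities in $(u,\xi)_T\le\int_0^T\|u(t)\|\|\xi(t)\|\,\mathrm dt\le\|\xi\|^2_{q,T}$ must be equalities. The second determines $\|u(t)\|$, and the first determines the direction of $u(t)$. For $1<q<\infty$ the map $\xi\mapsto u_\xi$ is injective, its inverse being (\ref{uxi}) with $p$ in place of $q$.

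\begin{proof}[Proof of Theorem \ref{iso}]
$(i)$ By (\ref{duality}), the kernel of $u\mapsto y(T;0,u)$ is the annihilator $X_{T,q}^\perp=Y_{T,q}^\perp$. Thus (\ref{Anorm}) identifies $A_{T,p}$ with the normed quotient $L^p(0,T;L^2(\Omega))/Y_{T,q}^\perp$. By the Hahn--Banach theorem, each element of $Y^*_{T,q}$ is the restriction of some $(u,\cdot)_T$ of the same norm. Hence
\[
G_p\big(y(T;0,u)\big)=(u,\cdot)_T\big|_{Y_{T,q}}
\]
defines a linear isometry onto $Y_{T,q}^*$, and the infimum in (\ref{Anorm}) is attained.

$(ii)$ The functional $G_pH_q(\xi)=(u_\xi,\cdot)_T$ has norm at most $\|\xi\|_{q,T}$ and takes the value $\|\xi\|^2_{q,T}$ at $\xi$. So $H_q$ preserves norms, and only $0$ is mapped to $0$.

Let $y_T\in A_{T,p}$ have norm $m>0$, and fix $u$ with $y(T;0,u)=y_T$ and $\|u\|_{p,T}=m$. Since $Y_{T,q}$ is reflexive, $G_p(y_T)$ attains its norm. So some $\xi\in Y_{T,q}$ satisfies
\begin{equation}\label{norming}
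\|\xi\|_{q,T}=m,\qquad (u,\xi)_T=m^2.
\end{equation}
By (\ref{holder}), $u_\xi=u$, and therefore $H_q(\xi)=y_T$. Conversely, any $\xi\in Y_{T,q}$ with $H_q(\xi)=y_T$ satisfies (\ref{norming}), because $u-u_\xi\in Y_{T,q}^\perp$. Hence $u_\xi=u$, which determines $\xi$.
\end{proof}

\section{Some properties of adjoint solutions}

The first lemma is known and does not involve (\ref{YZ}). Its proof is in the Appendix.

\begin{Lemma}\label{uc}
Let $\psi\in\mathcal S_T$ and $t_0\in[0,T)$. If $\chi_\omega\psi(t_0)=0$, then $\psi=0$ on $[0,t_0]$.
\end{Lemma}

\begin{Lemma}\label{estimate}
Assume (\ref{YZ}). For $0\le t<T$ there is a constant $C(t,T)>0$ such that
\begin{equation}\label{obs}
\|\psi(t)\|\le C(t,T)\,\|\chi_\omega\psi\|_{q,T}\quad\text{for all }\psi\in\mathcal S_T.
\end{equation}
\end{Lemma}

\begin{proof}
Give $\mathcal S_T$ the topology of uniform convergence on compact subintervals of $[0,T)$. Limits of solutions are solutions, so $\mathcal S_T$ is a Fr\'echet space. By (\ref{YZ}), $Z_{T,q}$ is a Banach space. By Lemma \ref{uc}, $\chi_\omega\psi\mapsto\psi$ is a well-defined linear map from $Z_{T,q}$ to $\mathcal S_T$. Its graph is closed: if $\chi_\omega\psi_n\to\xi$ in $Z_{T,q}$ and $\psi_n\to\psi$ in $\mathcal S_T$, then $\xi=\chi_\omega\psi$ on each $(0,S)$ with $S<T$. A linear map between Fr\'echet spaces with closed graph is continuous \cite[Theorem 2.15]{R}. Composing it with evaluation at $t$ gives (\ref{obs}).
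\end{proof}

\begin{Remark}
Estimate (\ref{obs}) is true for every bounded potential, by global Carleman estimates \cite{FZ}, and \cite{WXZ} uses it to check the inclusion $Y_{T,q}\subset Z_{T,q}$. Lemma \ref{estimate} does not reprove that unconditional result. It shows that a theorem which assumes (\ref{YZ}) has no need to quote it.
\end{Remark}

\begin{Lemma}\label{multiplier}
Assume (\ref{YZ}). Let $T,M>0$ be such that
\begin{equation}\label{before}
N_p(S,y_0)\ge M\quad\text{for all }S\in(0,T).
\end{equation}
Then there is a $\psi\in\mathcal S_T$ with $\langle y_0,\psi(0)\rangle=M$ and $\|\chi_\omega\psi\|_{q,T}\le1$.
\end{Lemma}

\begin{proof}
Take strictly increasing positive sequences $T_n\to T$ and $M_n\to M$. The set
\[
K_n=\{y(T_n;y_0,v)\mid \|v\|_{p,T_n}\le M_n\}\subset L^2(\Omega)
\]
is convex. It is weakly compact, since by (\ref{duality}) the map $v\mapsto y(T_n;y_0,v)$ is continuous from the weak-star to the weak topology. By (\ref{before}), $0\notin K_n$. Choose $z_n\in L^2(\Omega)$ separating $K_n$ strictly from $0$, and let $\varphi_n=\varphi(\cdot;T_n,z_n)$. By (\ref{duality}),
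\[
0<\min_{y\in K_n}\langle y,z_n\rangle=\langle y_0,\varphi_n(0)\rangle-M_n\|\chi_\omega\varphi_n\|_{q,T_n}.
\]
After multiplying $z_n$ by a positive number, we therefore have
\begin{equation}\label{normalized}
\langle y_0,\varphi_n(0)\rangle=M_n,\qquad \|\chi_\omega\varphi_n\|_{q,T_n}\le1.
\end{equation}

Lemma \ref{estimate} on $[0,T_{k+1})$ gives $\|\varphi_n(T_k)\|\le C(T_k,T_{k+1})$ for all $n>k$. Along a diagonal subsequence in $n$, $\varphi_n(T_k)$ converges weakly to some $\zeta_k$, for every $k$. Bounded linear maps preserve weak convergence, so $\varphi_n(t)\rightharpoonup\varphi(t;T_k,\zeta_k)$ for $t\le T_k$. Thus the weak limit $\psi(t)$ of $\varphi_n(t)$ exists for every $t\in[0,T)$, and $\psi\in\mathcal S_T$. From (\ref{normalized}) we get $\langle y_0,\psi(0)\rangle=M$. Weak lower semicontinuity of the norm and Fatou's lemma give $\|\chi_\omega\psi\|_{q,T}\le1$.
\end{proof}

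\section{The bang-bang property for $(TP)^{M,p}_{y_0}$}

\begin{Proposition}\label{key}
Assume (\ref{YZ}) and (\ref{before}), and let $\psi$ be given by Lemma \ref{multiplier}. Then $\chi_\omega\psi(t)\ne0$ for all $t\in[0,T)$. If $\|u\|_{p,T}\le M$ and $y(T;y_0,u)=0$, then $\|\chi_\omega\psi\|_{q,T}=1$ and $u$ is given by (\ref{formula}). In particular, $u$ is bang-bang on $(0,T)$.
\end{Proposition}

\begin{proof}
Since $\langle y_0,\psi(0)\rangle=M>0$, we have $\psi(0)\ne0$. The first assertion follows from Lemma \ref{uc}.

By (\ref{YZ}), there are $z_j\in L^2(\Omega)$ with $\|\chi_\omega\varphi(\cdot;T,z_j)-\chi_\omega\psi\|_{q,T}\to0$. Lemma \ref{estimate}, applied to $\varphi(\cdot;T,z_j)-\psi$, shows that $\varphi(0;T,z_j)\to\psi(0)$. Take $z=z_j$ in (\ref{duality}), whose left side is zero, and let $j\to\infty$. This yields
\[
M=\langle y_0,\psi(0)\rangle=(-u,\chi_\omega\psi)_T\le M\|\chi_\omega\psi\|_{q,T}\le M.
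\]
Hence $\|\chi_\omega\psi\|_{q,T}=1$, and (\ref{holder}), applied to $-u/M$ and $\xi=\chi_\omega\psi$, gives (\ref{formula}). Consequently $\|\chi_\omega u(t)\|=M\|\chi_\omega\psi(t)\|^{q-1}$ a.e. This function is positive, has $L^p(0,T)$-norm $M$, and equals $M$ when $q=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $M\le\widehat N_p(y_0)$. By (\ref{Nhat}), condition (\ref{before}) holds for every $T$. Suppose that some $u\in\mathcal U^{M,p}$ steers $y_0$ to zero at a time $T_0$. Replace $u$ by zero after $T_0$. Then $y(T_0+1;y_0,u)=0$, so $u$ is bang-bang on $(0,T_0+1)$ by Proposition \ref{key}. This is impossible, as $u$ vanishes on $(T_0,T_0+1)$. So no control is admissible, and the bang-bang property fails.

Let $M>\widehat N_p(y_0)$. By (\ref{Nhat}), admissible controls exist, so $T=T_p(M,y_0)$ is finite. Choose $t_n\to T$ and $u_n\in\mathcal U^{M,p}$ such that $y(t_n;y_0,u_n)=0$ and $u_n=0$ after $t_n$. A subsequence converges weakly-star to some $u^*\in\mathcal U^{M,p}$. For each $S>T$ we have $y(S;y_0,u_n)=0$ for large $n$, and hence $y(S;y_0,u^*)=0$ by (\ref{duality}). By continuity in time, $y(T;y_0,u^*)=0$. So $u^*$ is optimal, and $T>0$ because $y_0\ne0$.

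If $N_p(S,y_0)<M$ for some $S\in(0,T)$, a control in $\mathcal U^{M,p}$ would reach zero before the optimal time. So (\ref{before}) holds, and Proposition \ref{key} applies to every optimal control.
\end{proof}

\section{Appendix}

We prove Lemma \ref{uc}. Much stronger quantitative statements are known \cite{EFV,PWZ}, and the method below is not new. Gaussian weights and Hermite expansions are used for such inequalities in \cite{E,EV,KT}. The shift of the weight in time appears in \cite{EFV}. Integrating the two parts of a spectrum from opposite ends of an interval is a classical device; compare \cite{AN}. For a bounded potential and a qualitative conclusion, these tools give a short argument.

Write $|\cdot|_2$ for the norm of $L^2(\mathbb R^d)$. For $k>0$ and $t>0$, let $\rho(t)$ be the function
\[
\rho(x,t)=t^{-k}e^{-|x|^2/(8t)}.
\]

\begin{Lemma}\label{weighted}
Let $0<s_0<s_1$. Suppose that $w\in C([s_0,s_1];L^2(\mathbb R^d))$ vanishes outside a fixed ball, and that the distribution $f=w_t+\Delta w$ belongs to $L^1(s_0,s_1;L^2(\mathbb R^d))$. Then, for $t\in[s_0,s_1]$,
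\[
|\rho(t)w(t)|_2\le|\rho(s_0)w(s_0)|_2+|\rho(s_1)w(s_1)|_2+\int_{s_0}^{s_1}|\rho(s)f(s)|_2\,\mathrm ds.
\]
\end{Lemma}

\begin{proof}
With normalizing constants $c_\alpha$, the Hermite functions $h_\alpha=c_\alpha e^{|x|^2/8}\partial^\alpha e^{-|x|^2/4}$, indexed by the multi-indices $\alpha$, form an orthonormal basis of $L^2(\mathbb R^d)$. For each $t>0$, so do the functions $e_\alpha(x,t)=t^{-d/4}h_\alpha(x/\sqrt t)$. Let $w_\alpha(t)$ and $f_\alpha(t)$ be the coefficients of $\rho(t)w(t)$ and $\rho(t)f(t)$ in the latter basis. With $m_\alpha=|\alpha|/2+d/4-k$, the function
\[
t^{-m_\alpha}\rho\,e_\alpha=c_\alpha\,\partial_x^\alpha\big(t^{-d/2}e^{-|x|^2/(4t)}\big)
\]
is smooth and is annihilated by $\partial_t-\Delta$. Testing $w_t+\Delta w=f$ against it gives $(t^{-m_\alpha}w_\alpha)'=t^{-m_\alpha}f_\alpha$. Hence, for any $b\in[s_0,s_1]$,
\[
w_\alpha(t)=(t/b)^{m_\alpha}w_\alpha(b)+\int_b^t(t/s)^{m_\alpha}f_\alpha(s)\,\mathrm ds.
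\]
Choose $b=s_0$ if $m_\alpha\le0$, and $b=s_1$ if $m_\alpha>0$. In both cases the factors $(t/b)^{m_\alpha}$ and $(t/s)^{m_\alpha}$ are at most $1$. By the inequalities of Minkowski and Bessel,
\begin{align*}
\Big(\sum_{m_\alpha\le0}w_\alpha(t)^2\Big)^{1/2}&\le|\rho(s_0)w(s_0)|_2+\int_{s_0}^t|\rho(s)f(s)|_2\,\mathrm ds,\\
\Big(\sum_{m_\alpha>0}w_\alpha(t)^2\Big)^{1/2}&\le|\rho(s_1)w(s_1)|_2+\int_t^{s_1}|\rho(s)f(s)|_2\,\mathrm ds.
\end{align*}
Add the two lines and use Parseval's identity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{uc}]
We claim that if $\psi(t_0)$ vanishes near $x_0$ and $\overline{B_R(x_0)}\subset\Omega$, then $\psi(t_0)$ vanishes on the ball $B_R(x_0)$. Granting this, the open set of points near which $\psi(t_0)$ vanishes is also closed in $\Omega$. It contains $\omega$, so it equals $\Omega$. Thus $\psi(t_0)=0$, and $\psi=0$ on $[0,t_0]$ by the well-posedness of (\ref{adjoint}).

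To prove the claim, translate so that $x_0=0$ and $t_0=0$. Fix $\delta>0$ such that $\psi$ is defined on $[0,\delta]$ and $\delta\|a\|_\infty\le1/2$. Take $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ on $B_R$, and put $w=\eta\psi$. Then
\[
w_t+\Delta w=aw+g,\qquad g=2\nabla\eta\cdot\nabla\psi+\psi\Delta\eta\in L^2(0,\delta;L^2(\mathbb R^d)),
\]
and $g=0$ on $B_R\times(0,\delta)$. Let $\tau_k=R^2/(8k)$, with $k$ so large that $e\tau_k\le\delta$. The function $s\mapsto s^{-k}e^{-R^2/(8s)}$ is largest at $s=\tau_k$. Therefore
\begin{equation}\label{rho}
\rho(x,s)\le(e\tau_k)^{-k}\quad\text{if }|x|\ge R\text{ or }s\ge\delta.
\end{equation}

For $\varepsilon>0$, apply Lemma \ref{weighted} to $w(\cdot-\varepsilon)$ on $[\varepsilon,\delta+\varepsilon]$, and take the maximum over $t$. The term $aw$ contributes at most half of this maximum. By (\ref{rho}),
\[
\max_{0\le t\le\delta}|\rho(t+\varepsilon)w(t)|_2\le2|\rho(\varepsilon)w(0)|_2+C(e\tau_k)^{-k},
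\]
where $C=2|w(\delta)|_2+2\int_0^\delta|g(s)|_2\,\mathrm ds$ depends on neither $k$ nor $\varepsilon$. Since $w(0)$ vanishes on some ball $B_r$, we have
\[
|\rho(\varepsilon)w(0)|_2\le\varepsilon^{-k}e^{-r^2/(8\varepsilon)}|w(0)|_2\to0\quad\text{as }\varepsilon\to0.
\]
Taking $t=\tau_k$ and letting $\varepsilon\to0$, we obtain $\big|e^{-k|x|^2/R^2}w(\tau_k)\big|_2\le Ce^{-k}$. Hence, for $0<\theta<1$,
\[
\|w(\tau_k)\|_{L^2(B_{\theta R})}\le Ce^{-(1-\theta^2)k}.
\]
As $k\to\infty$, $w(\tau_k)\to w(0)$ in $L^2(\mathbb R^d)$. So $w(0)=0$ on $B_{\theta R}$ for every $\theta<1$. Since $w(0)=\psi(0)$ on $B_R$, the claim follows.
\end{proof}

\end{document}
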